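# Theory Revision with Queries in Predicate Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give revision algorithms for function-free definite Horn theories of bounded arity, with finite structures as examples and with both additions and deletions allowed. Let $e$ be the revision distance, let $n$ bound the size of the initial theory and its vocabulary, and put $N=n+e$. If the edits are confined to nonrecursive predicates in a known layering, then $O(e^2\log N)$ queries of polynomial size suffice, and $O(e\log N)$ suffice when the target's clauses are connected. This algorithm does not run in polynomial time. For theories with tree-shaped clauses in which no head predicate occurs in a body, and whose initial clauses have no redundant atoms, we give a randomized polynomial-time algorithm that uses $O(e\log N)$ queries. The bound $O(e\log N)$ is optimal for $e\le n^{1-\gamma}$, for any fixed $\gamma>0$.

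## 1 INTRODUCTION

A bank keeps thousands of rules such as "flag a customer who pays a firm that owns an offshore account." An auditor finds a case that the rules get wrong. A few conditions are missing or superfluous, but nobody knows which. How many cases must the auditor judge before the rules are right again?

Theory revision with queries studies this question. Its aim is a number of queries that depends on the number of errors, and only logarithmically on the size of the theory. Goldsmith, Sloan, Szörényi and Turán [8] revise $m$-term monotone DNF over $n$ variables with $O(m^3e\log n)$ queries, and read-once formulas under deletions with $O(e\log n)$ queries.

Those results are propositional. The bank's rule is first-order, as are the programs repaired by Shapiro's debugger [21] and by the revision system of Richards and Mooney [20]. Revision in predicate logic is among the open problems in the survey [10], and we know of no earlier bound of this kind for it.

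We prove two main results for function-free definite Horn theories of bounded arity. In both, the number of clauses and the number of variables per clause enter the query bound only through $\log N$.

1. Suppose that the edits are confined to nonrecursive predicates in a known layering. The rest of the theory may be recursive, and bodies may have any shape. Then $O(e^2\log N)$ queries of polynomial size suffice, and $O(e\log N)$ suffice for targets with connected clauses (Theorem 4). The computation between queries is an exhaustive search.

2. Suppose that the clauses are tree-shaped, that no head predicate occurs in a body, and that the initial clauses have no redundant atoms. Then $O(e\log N)$ queries suffice in randomized polynomial time (Theorem 11).

### 1.1 MODEL OF THEORY REVISION

The learner receives an initial theory $T_0$. The target is obtained from $T_0$ by $e$ edits. An *edit* adds an atom to a body, deletes an atom from a body, replaces a head, deletes a clause, or creates a clause with an empty body. New atoms may contain new variables. The learner does not know $e$.

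Examples are finite structures, as in learning from interpretations [14]. A membership query asks whether a structure is a model of the target. An equivalence query proposes a Horn theory. The answer is "correct" or a structure on which the proposal and the target disagree. The learner finishes when it hears "correct." As usual, *polynomial* size and time mean polynomial in $N$ and in the size of the largest counterexample received so far.

### 1.2 RELATED WORK

Mooney [18] measured revision by syntactic distance, and Sloan and Turán [22] introduced the query model. Later papers treat propositional Horn formulas under deletions, and restricted Horn formulas under general edits [7, 9].

First-order Horn theories have been studied mainly as objects to learn from scratch. Khardon [14] extended the propositional algorithm of Angluin, Frazier and Pitt [1], with bounds exponential in the number of variables. Polynomial bounds are known for nonrecursive definitions [19, 4], acyclic conjunctive queries [3], and some description logic ontologies [15]. These bounds grow with the size of the whole target. Repairing a conjunctive query to fit a given sample is studied in [5].

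Section 3 uses the combination of halving and certificates due to Hegedűs [11] and to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [12]. Its counting step is related to the Horn certificates of [2], and its use of products follows [19, 4]. Section 4 uses a form of the nested multiset order [6] and the permanent approximation of Jerrum, Sinclair and Vigoda [13]. Weighting a binary search to save a logarithmic factor is the device used for read-once formulas in [8].

### 1.3 DISCUSSION OF OUR RESULTS

Propositional revision algorithms intersect a counterexample with an initial term. This works because variables have names. A first-order counterexample does not say which element plays which variable. Learning algorithms get around this by deleting parts of the counterexample one at a time, which takes far more queries than we can afford.

In Section 3 the possible revisions vote on every structure. If no structure splits the vote, then the outcome is itself a Horn theory, and we show that it needs only $O(e)$ new clauses.

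There are $N^{\Theta(e)}$ possible revisions in general, so a polynomial-time algorithm cannot poll them. Section 4 orders all tree-shaped clauses so that one membership query compares an unknown target clause with any chosen point of the order. We then search this order, guided by the distribution of a random revision. The probabilities that guide the search are sums of permanents.

Sloan and Turán [22] give a monotone DNF for which one error costs linearly many queries. This does not conflict with our bounds. A structure can bundle many tests into one query, and our hypotheses may have $O(e)$ more clauses than $T_0$.

## 2 NOTATION

Predicates have arity between $1$ and a constant $a$. There are no function symbols, constants or equality. A *clause* is a universally quantified implication $B\to h$, where $B$ is a set of atoms and $h$ is an atom. A *theory* is a finite set of clauses. Structures are finite and nonempty. A structure *violates* $B\to h$ if some assignment makes $B$ true and $h$ false. A theory *accepts* its models and *rejects* other structures. We write MQ and EQ for the two kinds of query.

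A clause is *connected* if its variables form a connected graph when two variables are joined whenever they share a body atom. It is *reduced* if no proper subset of its body gives an equivalent clause.

The models of a theory are closed under direct products and under intersections on a common domain. They are also closed under *pullbacks*: for a map $\varphi$ from a set $X$ into a structure $J$, the pullback is the structure on $X$ in which an atom holds exactly when its image holds in $J$. Induced substructures are pullbacks. If all clauses are connected, then models are also closed under disjoint unions.

Let $n$ bound the number of predicates and the number of atom occurrences in $T_0$. Put $N=n+e$ and $k=aN$. We rename the clauses of $T_0$ apart and take all variables from a fixed pool of $k$. Then at most $N^{O(e)}$ theories lie within $e$ edits of $T_0$. Each lacks at most $e$ clauses of $T_0$ and has at most $e$ other clauses.

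We describe both algorithms for a known upper bound $e\ge1$. To remove this assumption, ask EQ$(T_0)$ and then try $e=1,2,4,\ldots$, abandoning any run that fails or exceeds its resource bound. This changes the query bounds by a constant factor.

## 3 REVISING FUNCTION-FREE HORN THEORIES

A *layering* assigns an integer level to every predicate and marks some predicates as *editable*. Each editable predicate is alone on its level. The target is *layered* if:

- in each of its clauses, the body predicates have level at most that of the head, and strictly smaller level if the head is editable;
- its clauses with non-editable heads are exactly those of $T_0$.

For example, if the target is nonrecursive and follows a known order of the predicates, then every predicate can be made editable.

### 3.1 DESCRIPTION OF ALGORITHM

A *candidate* is a theory within $e$ edits of $T_0$ that has the properties promised of the target (layered, connected) and has not been eliminated. Let $V$ be the set of candidates and fix $0<\delta\le 1/8$.

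A structure is *good* if at least a $1-\delta$ fraction of $V$ accepts it. It is *bad* if at most a $\delta$ fraction does, and *balanced* otherwise. Call $V$ *settled up to $L$* if no structure with at most $L$ elements is balanced. A structure is *small* if it has fewer than $2k$ elements.

**Algorithm 1** REVISEBYVOTE$(T_0,e,\delta)$

```
1: V = all candidates;  L = 128 e^2 k^2
2: while V is not empty do
3:    if V is settled up to L then
4:       ask EQ(H(V)); if correct, return H(V)
5:       J = the counterexample;  L = max(L, number of elements of J)
6:    if some I with at most L elements is balanced then
7:       ask MQ(I) and delete the candidates that misclassify I
8:    else delete the candidates that misclassify J
9: return Failure
```

It remains to define the hypothesis $H(V)$. When a structure serves as the body of a clause, we read its elements as variables.

*The general hypothesis.* For a small bad structure $I$, let $\mathrm{cl}(I)$ be the intersection of all good structures on the same domain that contain $I$. There is at least one, namely the structure in which every atom holds. The general hypothesis consists of the clauses $I\to h$, for all such $I$ and all atoms $h$ of $\mathrm{cl}(I)$.

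*The layered hypothesis.* A *test* is a triple $(R,I,\bar c)$. Here $R$ is editable, $I$ is a structure for the predicates below $R$, and $\bar c$ is a tuple in $I$ whose length is the arity of $R$. Let $I^+$ extend $I$ by making all other predicates true everywhere. Let $I^-$ be $I^+$ with the single atom $R(\bar c)$ made false. The test is a *witness* if $I^+$ is good and $I^-$ is bad.

A clause *fires* at the test if some assignment satisfies its body in $I$ and turns its head into $R(\bar c)$. One test *maps into* another with the same $R$ if some homomorphism between their structures carries the first tuple to the second. A clause that fires at the first then fires at the second.

A small witness is *minimal* if it maps back into every small witness that maps into it. Call two tests equivalent if each maps into the other. Call a clause of $T_0$ *popular* if it belongs to more than half of $V$.

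Choose one minimal witness from each equivalence class, and *keep* it if no popular clause fires at it. The layered hypothesis consists of the popular clauses and the clauses $I\to R(\bar c)$ for the kept witnesses.

Neither hypothesis depends on $L$.

### 3.2 CORRECTNESS AND QUERY COMPLEXITY

In the next three lemmas, $V$ is settled up to some $L\ge128e^2k^2$, and all structures have at most $L$ elements.

**Lemma 1** *Good structures are closed under intersections, products and pullbacks. If the candidates' clauses are connected, they are also closed under disjoint unions. Every bad structure has a small bad induced substructure.*

*Proof.* At least a $1-2\delta$ fraction of $V$ accepts both of two good structures. These candidates accept the result of each operation. Since $1-2\delta>\delta$, the result is not bad, so it is good.

Suppose that a bad structure has at least $2k$ elements. For each candidate that rejects it, fix a violating assignment, which uses at most $k$ elements. Some element is avoided by at least half of these assignments. After deleting that element, the structure is still rejected by a fraction at least $(1-\delta)/2>\delta$. So it is not good, and hence it is bad. Repeat. □

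**Lemma 2** *A structure satisfies the general hypothesis if and only if it is good. For layered candidates, the same holds for the layered hypothesis.*

*Proof.* We begin with the general hypothesis. Suppose that $J$ is good and $\varphi:I\to J$ is a homomorphism. The pullback of $J$ along $\varphi$ is good and contains $I$, so it contains $\mathrm{cl}(I)$. Thus $J$ satisfies every clause. If $J$ is bad, take a small bad induced substructure $I$. Since $\mathrm{cl}(I)$ is good, it has an atom $h$ that $I$ lacks, and $J$ violates $I\to h$.

Now consider the layered hypothesis. A candidate that accepts $I^+$ and rejects $I^-$ has a clause firing at the test. Therefore
$$\text{at each witness, at least a } 1-2\delta \text{ fraction of } V \text{ has a clause that fires.}\tag{1}$$

Let $J$ be good. Each popular clause belongs to some candidate that accepts $J$, so $J$ satisfies it. Let $(R,I,\bar c)$ be a witness and $\varphi:I\to J$ a homomorphism. By (1), some candidate both accepts $J$ and has a clause firing at the witness. Hence $R(\varphi(\bar c))$ holds in $J$. So $J$ satisfies the hypothesis.

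Let $J$ be bad. The clauses with non-editable heads belong to every candidate and are popular, so we may assume that $J$ satisfies them. Let $J^\ell$ be $J$ with all predicates of level at least $\ell$ made true everywhere. A candidate accepts $J^\ell$ exactly when $J$ satisfies its clauses with heads below level $\ell$. So $J^\ell$ is good for small $\ell$ and bad for large $\ell$.

Choose $\ell$ with $J^\ell$ good and $J^{\ell+1}$ bad. By our assumption, level $\ell$ consists of an editable predicate $R$. Let $I$ be the restriction of $J$ to the predicates below $R$. Then $I^+=J^\ell$, and $J^{\ell+1}$ is the intersection of the structures $I^-$ over all tuples $\bar c$ for which $R(\bar c)$ fails in $J$. By Lemma 1 one of these structures is bad. This gives a witness $(R,I,\bar c)$ with $R(\bar c)$ false in $J$.

A small bad induced substructure of $I^-$ contains all entries of $\bar c$, since otherwise it would be an induced substructure of the good structure $I^+$. Thus every witness has a small witness mapping into it. There are finitely many small witnesses up to isomorphism, so one of the chosen minimal witnesses maps into $(R,I,\bar c)$. Either it was kept, or a popular clause fires at it. In both cases $J$ violates the hypothesis. □

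**Lemma 3** *Fewer than $8e$ witnesses are kept if $\delta=1/(16e)$. The same holds for $\delta=1/8$ if the candidates' clauses are connected.*

*Proof.* Each unpopular clause of $T_0$ is missing from at least half of the candidates, and each candidate misses at most $e$ clauses of $T_0$. So $T_0$ has at most $2e$ unpopular clauses. Every candidate therefore has at most $3e$ clauses that are not popular.

Suppose that $8e$ witnesses are kept, and fix these. Let $X$ be the number of them at which a uniformly random candidate has a firing clause. By (1), $\mathbb E X\ge 6e$.

Two of the witnesses *collide* for a candidate if one of its clauses fires at both. No popular clause fires at a kept witness, so $X$ is at most $3e$ plus the number of colliding pairs.

Take two of the witnesses, $(R,I_1,\bar c_1)$ and $(R,I_2,\bar c_2)$, with the same predicate. Form the test on $I_1\times I_2$ with the paired tuple, and put $P=(I_1\times I_2)^-$. The structure $(I_1\times I_2)^+$ is good by Lemma 1. If $P$ were bad, a small witness would map into the product test, and hence into both factors. By minimality the factors would be equivalent, which they are not. So $P$ is good. Also, every candidate for which the pair collides rejects $P$.

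There are fewer than $32e^2$ pairs. If $\delta=1/(16e)$, we obtain $\mathbb EX\le3e+32e^2\delta=5e$, a contradiction.

In the connected case, the disjoint union of all the structures $P$ has at most $128e^2k^2$ elements. It is good, by applying Lemma 1 to one summand at a time. So at most a $\delta$ fraction of $V$ has any colliding pair. Hence $\mathbb EX\le3e+8e\delta=4e$, again a contradiction. □

**Theorem 4** *Let the target be obtained by $e\ge1$ edits from a function-free definite Horn theory $T_0$ of bounded arity. There are deterministic revision algorithms with the following guarantees, with no polynomial bound claimed on their running time.*

*(a) If the target is layered with respect to a given layering, $O(e^2\log N)$ queries of polynomial size suffice. Each hypothesis consists of clauses of $T_0$ and $O(e)$ further clauses.*

*(b) If in addition the target's clauses are connected, the bound in (a) is $O(e\log N)$.*

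*(c) For an arbitrary target, $O(e\log N)$ queries suffice if the Horn hypotheses may be exponentially large. Membership queries still have polynomial size.*

*Proof.* Run Algorithm 1. Use the layered hypothesis in (a) and (b), and the general hypothesis in (c). Take $\delta=1/(16e)$ in (a), and $\delta=1/8$ otherwise.

Each iteration asks at most two queries. Line 7 deletes at least a $\delta$ fraction of $V$. If Line 8 is reached, then $V$ is settled up to the size of $J$. By Lemma 2, the hypothesis classified $J$ as at least a $1-\delta$ fraction of $V$ does, and all those candidates are deleted.

The target is never deleted, so the algorithm succeeds within $1+\delta^{-1}\ln|V|=O(\delta^{-1}e\log N)$ iterations. In (a) and (b), Lemma 3 bounds the number of new clauses, and each has at most $n(2k)^a$ body atoms. □

## 4 REVISING TREE-SHAPED DEFINITIONS

In this section the vocabulary is split into *head predicates* and *body predicates*, each used only in its own role. A clause is *tree-shaped* if its head has distinct variables and its body atoms can be listed so that, in each atom, the first argument has occurred before and the remaining arguments are distinct new variables. An example is
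$$\mathit{pays}(x,y)\wedge \mathit{owns}(y,z)\wedge \mathit{offshore}(z)\to \mathit{flag}(x).$$
A theory of such clauses is a *tree-shaped definition*. We assume that $T_0$ and the target are tree-shaped definitions and that the clauses of $T_0$ are reduced. The target's clauses need not be reduced.

### 4.1 DESCRIPTION OF ALGORITHM

#### 4.1.1 Trees and strings

The *tree* of a clause has the head as its root. The children of an atom are the variables it introduces. The children of a variable are the body atoms that have it as first argument. An atom is labeled by its predicate, and a variable by its position in the atom that introduces it.

A labeled tree *maps into* another if some map preserves the root, the labels and the child relation. Two trees are *equivalent* if each maps into the other. Clauses with equivalent trees are logically equivalent. We identify a node with the subtree below it.

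Order the labels linearly. Add a symbol $]$ below all labels and a symbol $!$ above them. Compare strings lexicographically, a proper prefix being smaller.

*Sorted* strings are defined recursively. They have one of the forms
$$b\,\tau_1\cdots\tau_j\,]\quad(\textit{closed}),\qquad\qquad b\,\tau_1\cdots\tau_j\quad(\textit{open}).$$
Here $b$ is a label, $j\ge0$, and $\tau_1>\cdots>\tau_j$ are sorted strings. All $\tau_i$ are closed, except possibly $\tau_j$ in an open string. Every nonempty proper prefix of a sorted string is sorted and open.

We identify a closed string with the tree it describes. It is *reduced* if no node maps into a sibling. Repeatedly deleting nodes that map into siblings shows that every tree is equivalent to a reduced string. This string is unique by Lemma 5 below. We call it the *code* of the tree, or of the clause.

#### 4.1.2 A random revision

A *type* is an atom over the variable pool, or a pair $(i,y)$ of a position and a variable. Its label is the predicate or the position, respectively. Each type has *default children*:

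- for an atom, the pairs $(i,y)$ where $y$ is its $i$th argument, omitting $i=1$ for a body atom;
- for a pair $(i,y)$, the body atoms of $T_0$ whose first argument is $y$.

Following default children from a type gives a finite tree, its *pristine* tree. Distinct default children of one type have inequivalent pristine trees. For an atom this is because their labels differ, and for a pair it is because the clauses of $T_0$ are reduced.

Choose $M=N^{O(1)}$, with $M\ge8$, that bounds the number of types, the sizes of the pristine trees, and the sizes of the trees of target clauses. Put $\varepsilon=M^{-3}$.

Generate a random tree $Y$ as follows. The root has a uniformly random type. Every node has one *slot* for each type $t$. Independently, the slot holds a child of type $t$ with probability $1-\varepsilon$ if $t$ is a default child of the node's type, and with probability $\varepsilon$ otherwise. A choice of probability $\varepsilon$ is a *deviation*. Thus a subtree is pristine when it contains no deviation. Lemma 7 shows that $Y$ is almost surely finite.

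Define a string $\mathrm{out}(Y)$ recursively. Write the label of the root. Then visit the children in decreasing order of their strings, breaking ties in a fixed way. For a child with string $u$:

1. if the child is pristine and maps into an already written string larger than $u$, skip it;
2. otherwise, if $u$ has already been written, write $!$ and stop;
3. otherwise write $u$, and stop if $u$ ends in $!$.

If the procedure has not stopped, finish with $]$. By induction, $\mathrm{out}(Y)$ is a closed sorted string, or an open sorted string followed by $!$. Define
$$W(\tau)=\Pr[\mathrm{out}(Y)\text{ starts with }\tau].$$

The string $\mathrm{out}(Y)$ is not always the code of $Y$. It is close enough that target clauses get large weight, and its treatment of repeated children lets us express $W$ through permanents.

#### 4.1.3 Main algorithm

Let $Q$ be a structure that the target rejects. Let $w^*$ be the least code of a target clause violated by $Q$. The procedure FINDCLAUSE finds $w^*$. It uses the comparisons of Lemma 6 and the estimates $\widehat W$ of Lemma 9, with $\theta=M^{-3e-3}$.

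**Algorithm 2** FINDCLAUSE$(Q)$

```
1: π = the empty string
2: for r = 0, 1, 2, ... do
3:    grow a tree of strings from π: expand π, and expand each
      string reached that is open, has length < 2M, and has
      estimated weight ≥ M^(-r-1); expanding a string produces
      its sorted one-symbol extensions
4:    sort the leaves; find by binary search the largest leaf ≤ w*
5:    π = that leaf
6:    if π is closed then return the clause with code π
```

**Algorithm 3** REVISETREES$(T_0,e)$

```
1: H = T_0
2: while EQ(H) returns a counterexample Q do
3:    if Q violates some clauses of H then delete them from H
4:    else add FINDCLAUSE(Q) to H
```

### 4.2 CORRECTNESS AND QUERY COMPLEXITY

**Lemma 5** *If a reduced string $u$ maps into a closed sorted string $\tau$, then $u\le\tau$. In particular, equivalent reduced strings are equal.*

*Proof.* Write $u=b\,u_1\cdots u_p\,]$ and $\tau=b\,\tau_1\cdots\tau_j\,]$. If $u_h=\tau_h$ for all $h\le p$, then $u\le\tau$ because $]$ is the least symbol.

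Otherwise take the least $h\le p$ for which $\tau_h$ is absent or differs from $u_h$. Then $u_h$ maps into some $\tau_g$. We have $g\ge h$, because $\tau_1,\ldots,\tau_{h-1}$ are siblings of $u_h$ in $u$. By induction, $u_h\le\tau_g\le\tau_h$. Hence $u_h<\tau_h$, and so $u<\tau$. □

**Lemma 6** *For any sorted string $\tau$, one membership query decides whether $w^*<\tau$. The query can be built in polynomial time from $\tau$ and $Q$.*

*Proof.* We first build a labeled directed graph $D(\tau)$ with designated roots. It will have the property that a reduced string $u$ maps into $D(\tau)$, with its root going to a root, if and only if $u<\tau$.

Let $\tau$ be $b\,\tau_1\cdots\tau_j$, with or without a final $]$. Take one node for each label, with all edges among these nodes, including loops. Those with labels below $b$ are roots. Add copies of the trees $\tau_1,\ldots,\tau_{j-1}$ and of the graphs $D(\tau_1),\ldots,D(\tau_j)$. Finally add roots $d_1,\ldots,d_j$ labeled $b$. The children of $d_i$ are the roots of the trees $\tau_1,\ldots,\tau_{i-1}$ and the roots of $D(\tau_i)$. There are no other roots. There is one recursive call for each label occurrence in $\tau$, so the size is polynomial.

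The property is clear if $u$ does not start with $b$. Let $u=b\,u_1\cdots u_p\,]$. By induction, $u$ maps to $d_i$ exactly when
$$\text{each }u_h\text{ maps into one of }\tau_1,\ldots,\tau_{i-1}\text{ or satisfies }u_h<\tau_i.\tag{2}$$

If $u<\tau$, then the first difference lies within some $\tau_i$. Thus $u_h=\tau_h$ for $h<i$, and all remaining $u_h$ are below $\tau_i$. This gives (2).

Conversely, assume (2). Take the least $h$ such that $h=i$, or $h>p$, or $u_h\ne\tau_h$. If $h>p$, then $u<\tau$. Otherwise $u_h$ does not map into its siblings $\tau_1,\ldots,\tau_{h-1}$, and two cases remain.

- If $u_h<\tau_i$, then $u_h<\tau_h$.
- If $u_h$ maps into $\tau_g$ with $h\le g<i$, then $u_h\le\tau_g\le\tau_h$ by Lemma 5, and $u_h\ne\tau_h$.

In both cases $u_h<\tau_h$, so $u<\tau$. This proves the property.

Next turn $D(\tau)$ into a structure $I$ on its nodes. A body atom $R(v_1,\ldots,v_r)$ holds when $v_1$ has a child labeled $R$ that has children $v_2,\ldots,v_r$ labeled $2,\ldots,r$. A head atom $G(v_1,\ldots,v_r)$ fails exactly when some root labeled $G$ has children $v_1,\ldots,v_r$ labeled $1,\ldots,r$. Then $I$ violates a tree-shaped clause exactly when the clause's tree maps into $D(\tau)$, that is, when its code is below $\tau$.

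Finally form a structure on the product of the domains of $I$ and $Q$. A body atom holds when it holds in both coordinates. A head atom holds when it holds in at least one. This structure violates a clause exactly when both $I$ and $Q$ do. So the target rejects it if and only if $w^*<\tau$. □

Write $|Y|$ for the number of nodes of $Y$, and put $\mu=(3/2)^{1/M}$.

**Lemma 7** *For every root type, $\mathbb E[\mu^{|Y|}]\le2$.*

*Proof.* Let $Y_d$ consist of the nodes whose path from the root uses fewer than $d$ non-default children. Let $g_d$ be the maximum of $\mathbb E[\mu^{|Y_d|}]$ over root types, so $g_0=1$.

At most $M$ nodes are reached through default children alone. They have at most $M^2$ other slots, each filled with probability $\varepsilon$. So if $g_d\le2$, then
$$g_{d+1}\le\mu^M(1+\varepsilon g_d)^{M^2}\le\tfrac32\exp(2/M)\le2.$$
The lemma follows by monotone convergence. □

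**Lemma 8** *If a target clause was produced by $f$ edits and has code $w$, then $W(w)\ge\frac12M^{-3f-1}$.*

*Proof.* The tree of the clause, with its natural types, is a possible value of $Y$. Each of its deviations is an added or deleted body atom, so there are at most $f$. Among all values of $Y$ that are equivalent to this tree and have at most $f$ deviations, choose $Y^*$ with the fewest nodes.

Suppose that a node of $Y^*$ maps into a sibling. Deleting it preserves equivalence, so the deletion must increase the number of deviations. This can happen only if the node is pristine and is a default child of its parent. In particular no two siblings are equivalent, since both would be pristine default children.

We claim that $\mathrm{out}$ equals the code at every node of $Y^*$. By induction, the children's strings are their codes, and these are distinct. A child that maps into no sibling is written. Any other child is pristine and maps into a child of the first kind. That child has a larger code by Lemma 5, so the other child is skipped. The resulting string is reduced and equivalent to the node, which proves the claim.

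Thus $\mathrm{out}(Y^*)=w$. Since $Y^*$ has at most $M^2$ slots, its probability is at least $M^{-1}\varepsilon^f(1-\varepsilon)^{M^2}\ge\frac12M^{-3f-1}$. □

We use the following theorem of Jerrum, Sinclair and Vigoda [13]. Given a square matrix of nonnegative rationals, a randomized algorithm approximates its permanent within a factor $1+\zeta$, with probability at least $1-\eta$, in time polynomial in the input length, $1/\zeta$ and $\log(1/\eta)$.

**Lemma 9** *Given a sorted string $\tau$ and $\theta,\eta\in(0,1)$, one can compute $\widehat W(\tau)$ such that, with probability at least $1-\eta$,*
$$\tfrac12\bigl(W(\tau)-\theta\bigr)\le\widehat W(\tau)\le2W(\tau)+\theta .$$
*The time is polynomial in $M$, $|\tau|$, $\log(1/\theta)$ and $\log(1/\eta)$.*

*Proof.* Let $U_s(\tau)$ be the probability, given root type $s$, that $Y$ is not pristine and $\mathrm{out}(Y)$ starts with $\tau$. The probability and the string of each pristine tree can be computed exactly, so it suffices to estimate the numbers $U_s(\tau)$. We express them by a recursion without subtraction and then bound the accumulated error.

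*The recursion.* If $\tau$ does not start with the label $b$ of $s$, then $U_s(\tau)=0$. The number $U_s(b)$ is known exactly. In the remaining case write
$$\tau=b\,\tau_1\cdots\tau_j\,\omega,$$
where the $\tau_i$ are closed. Here $\omega$ is the final $]$ if $\tau$ is closed, and the last child string if $\tau$ is open.

Call a child of the root *absorbed* if it is pristine and maps into some $\tau_i$ that is larger than its own string. Call a slot of the root *idle* if it is empty or its child is absorbed. Any other slot, with child string $u$, is

- of *class $i$* if $u=\tau_i$;
- *front* if $u$ starts with $\omega$ and, when $j>0$, also $u<\tau_j$;
- *back* if $u<\omega$.

These categories are disjoint. If $\omega$ is $]$, no slot is front or back.

We claim that $\mathrm{out}(Y)$ starts with $\tau$ if and only if:

(i) each class $1,\ldots,j$ has exactly one slot;

(ii) all other slots are idle, front or back;

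(iii) some slot is front, unless $\omega$ is $]$.

Under these conditions the procedure writes $\tau_1,\ldots,\tau_j$ and skips the absorbed children it meets. It then writes the largest front string, or closes. Conversely, suppose that it writes $\tau_1,\ldots,\tau_j$ and then continues with $\omega$. Every other child visited up to that point was skipped, so it is absorbed. If $\omega$ is not $]$, the next child written is front. All later children have strings no larger than that one, so they are absorbed, front or back. This proves the claim.

Say that a slot is *usual* if it is a default slot with a pristine child, or an empty non-default slot. The tree $Y$ is not pristine exactly when some slot of the root is unusual. Fix an order of the slots. Split the event defining $U_s(\tau)$ according to the first unusual slot and, if $\omega$ is not $]$, the first front slot. This gives at most $M^2$ disjoint events. Each consists of condition (i) together with a separate restriction on every slot.

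Fix one of these events, and let $m\le M$ be the number of slots. Let $x_{t,i}$ be the probability that slot $t$ meets its restriction and has class $i$. Let $y_t$ be the probability that it meets its restriction and is idle, front or back. Form the $m\times m$ matrix whose row $t$ consists of $x_{t,1},\ldots,x_{t,j}$ followed by $m-j$ copies of $y_t$. The slots are independent, so the probability of the event is the permanent of this matrix divided by $(m-j)!$. (It is $0$ if $j>m$.)

Each entry is a sum of contributions from an empty slot, a pristine child and a non-pristine child. The first two are known exactly. For the third, define a *left turn* of a sorted string to be a sorted string $\rho\sigma$, where $\rho$ is a proper prefix of it, possibly empty, and $\sigma$ is a symbol smaller than the one following $\rho$. A non-pristine child is

- of class $i$ exactly when its string starts with $\tau_i$;
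- back exactly when its string starts with a left turn of $\omega$;
- front exactly when its string starts with $\omega$, except that if $j>0$ and $\omega$ is a prefix of $\tau_j$, it must start with a left turn of $\tau_j$ longer than $\omega$.

The last two cases arise only when $\omega$ is not $]$. Different left turns of one string give disjoint events.

Thus $U_s(\tau)$ is a polynomial with nonnegative coefficients in numbers $U_t(\tau')$ with $|\tau'|<|\tau|$. Every string that arises, at any depth of the recursion, is a substring of the original $\tau$ followed by one symbol. So dynamic programming needs only polynomially many values.

*The error.* Choose an integer $z=O(M\log(2/\theta))$ with $2\mu^{-z/2}\le\theta$. Put $\lambda=2^{1/z}$, so that $\lambda\le\mu^{1/2}$. Evaluate each step of the recursion, on the estimates already computed, within a factor $\lambda$ including rounding. Replace any result below $\varepsilon^{Mz}/2$ by zero, which keeps bit lengths polynomial. By [13], all steps succeed with probability at least $1-\eta$, within the stated time.

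Let $E$ be the event defining $U_s(\tau)$. We claim that its estimate satisfies
$$\mathbb E\bigl[\lambda^{-|Y|};\,E,\ |Y|\le z\bigr]\ \le\ \widehat U_s(\tau)\ \le\ \mathbb E\bigl[\lambda^{|Y|};\,E\bigr].\tag{3}$$
Probabilities that are computed exactly satisfy these bounds for their own events.

For the induction step, note that $\lambda^{|Y|}$ is $\lambda$ times the product of the corresponding weights of the children. So the right side of (3) obeys the same recursion, with weighted contributions from the slots and one extra factor $\lambda$. All coefficients are nonnegative, and the upper bound follows.

The lower bound follows in the same way with $\lambda^{-1}$, since the children of a tree with at most $z$ nodes also have at most $z$ nodes. Replacement by zero does no harm: if the left side of (3) is positive, then it is at least $\varepsilon^{Mz}/2$.

Now add the pristine contributions and average over root types. This gives $\widehat W(\tau)$ satisfying (3) for the event defining $W(\tau)$. By Lemma 7,
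$$\Pr[|Y|>z]\le\mathbb E\bigl[\lambda^{|Y|};\,|Y|>z\bigr]\le\mu^{-z/2}\,\mathbb E[\mu^{|Y|}]\le\theta .$$
For $|Y|\le z$ we have $\lambda^{|Y|}\le2$. Both inequalities of the lemma follow. □

**Lemma 10** *Suppose that $w^*$ is the code of a clause produced by $f\le e$ edits, and that all estimates satisfy the inequalities of Lemma 9. Then* FINDCLAUSE *returns the clause with code $w^*$ in polynomial time, using $O((f+1)\log N)$ membership queries.*

*Proof.* We show that, at the start of round $r$, the string $\pi$ is a proper prefix of $w^*$ and $W(\pi)\le3M^{-r}$. This holds for $r=0$. Whenever it holds, Lemma 8 gives
$$\tfrac12M^{-3f-1}\le W(w^*)\le W(\pi)\le3M^{-r}.$$
Since $M\ge8$, we get $r\le3f+1$. In particular $\theta\le\frac12M^{-r-1}$.

Every expanded string other than $\pi$ has weight at least $\frac14M^{-r-1}$. Extensions of $\pi$ of one length describe disjoint subevents of the event for $\pi$. So at most $12M$ strings of each length are expanded, and the tree of strings has $M^{O(1)}$ leaves.

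The string $w^*$ is closed and its nonempty prefixes are sorted, so exactly one leaf is a prefix of $w^*$. No leaf is a prefix of another, so this leaf is the largest one that is at most $w^*$. By Lemma 6, binary search finds it with $O(\log M)$ queries.

If the leaf is closed, it equals $w^*$. Otherwise its length is below $|w^*|\le2M$, so it was left unexpanded because its estimate is below $M^{-r-1}$. Its weight is then at most $2M^{-r-1}+\theta\le3M^{-r-1}$. This proves the invariant, and there are at most $3f+2$ rounds. □

**Theorem 11** *Let $T_0$ be a tree-shaped definition of bounded arity with reduced clauses. Let the target be a tree-shaped definition obtained from it by $e\ge1$ edits. For any $\eta\in(0,1)$, a randomized algorithm identifies the target with probability at least $1-\eta$, using $O(e)$ equivalence queries and $O(e\log N)$ membership queries. Its time is polynomial in $N$, $\log(1/\eta)$ and the size of the largest counterexample. Its hypotheses are tree-shaped definitions.*

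*Proof.* Run Algorithm 3. Polynomially many estimates are needed, so we can make them all succeed with probability at least $1-\eta$. Whether a structure violates a tree-shaped clause is decided in polynomial time by working up from the leaves.

By Lemma 10, every added clause is equivalent to a target clause. A counterexample that violates $H$ is a model of the target. So Line 3 deletes only initial clauses that are absent from the target, and it deletes clauses at most $e$ times.

A counterexample that satisfies $H$ violates a target clause. This cannot be an unchanged initial clause or a clause found earlier, since those remain in $H$ up to equivalence. So each call of FINDCLAUSE finds a different edited or new clause. There are at most $e$ such clauses, and their numbers of edits sum to at most $e$.

Hence there are at most $2e+1$ equivalence queries and, by Lemma 10, $O(e\log N)$ membership queries. For unknown $e$, use doubling, and also abandon any run that produces a string that is not the code of a clause. □

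## 5 A MATCHING LOWER BOUND

The lower bound is the standard one for short conjunctions [16, 17]. We include a proof to show that it covers randomized learners and queries on large structures.

**Proposition 12** *Let there be $p$ unary body predicates, let $T_0$ consist of the clause $\emptyset\to G(x)$, and let $1\le e\le p/2$. Any algorithm that identifies every target obtained by adding $e$ atoms in the variable $x$, with probability at least $1/2$, needs $\Omega(e\log(p/e))$ queries.*

*Proof.* Put $\beta=\lfloor\log_2(p/e)\rfloor$ and $d=e\beta$. Choose $e$ disjoint blocks of $2^\beta$ predicates. Consider the $2^d$ targets whose body has one predicate from each block.

For each block $i$ and bit position $j$, take a one-element structure in which $G$ is false and all body predicates outside block $i$ are true. The $t$th predicate of block $i$, for $0\le t<2^\beta$, is true when bit $j$ of $t$ is $1$. Every labeling of these $d$ structures comes from exactly one target. List the structures in a fixed order. Let the teacher return the first one on which the hypothesis errs, whenever there is one.

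Fix the learner's coins, and follow the run up to the first hypothesis that is right on all $d$ structures. Record the answer to each membership query. For each equivalence query, record which of three cases occurs: the hypothesis is right on all $d$ structures, the counterexample lies beyond all earlier ones in the list, or neither. Also record the set of positions that arise in the second case.

In the third case the counterexample can be reconstructed, since all labels up to the furthest earlier counterexample are known. So the record determines the target. Hence at most $3^q\sum_{i\le q}\binom di$ targets are identified within $q$ queries. For some choice of coins at least $2^{d-1}$ targets are identified, which forces $q=\Omega(d)$. □

These targets are tree-shaped, connected and layered. So the bounds $O(e\log N)$ in Theorems 4 and 11 are optimal up to a constant factor for $e\le n^{1-\gamma}$, for any fixed $\gamma>0$.
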